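# Simple Policies Attain Every Interior Long-run Cost Vector in Almost All Finite Markov Decision Problems with Noisy Observation

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A Markov chain seen through noisy signals can be controlled by feedback from the conditional distribution of its state. For finitely many states, signals and controls and a real-valued cost, algorithms were given by Smallwood and Sondik [15], Sondik [16], and Sawaki and Ichikawa [14]. They use decision rules that are constant on the cells of a finite polyhedral partition of the simplex. As in [14], we call a stationary policy of this kind simple. Ichikawa [7] carried Furukawa's theory of vector-valued criteria (see [5]) over to this model. He compared nonrandomized stationary policies at all initial distributions at once, and left open both the existence of optimal policies and the extension of the finite methods of [14].

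Behind these questions lies a more basic one: how much of the trade-off between the criteria can such policies reach? With complete observation they give only finitely many cost vectors, and the others require randomization or memory [10], [13]. Randomization can also be strictly better under partial observation [9]. Main and Randour [11] show that, for a given initial condition, a lottery over finitely many history-dependent policies suffices. Theorems that remove randomization altogether go back to Dvoretzky, Wald and Wolfowitz [3]. The closest to ours is that of Feinberg and Piunovskiy [4], who treat discounted and uniformly absorbing processes with atomless transitions and a fixed atomless initial distribution. It does not apply here, since at each step the conditional distribution moves to one of finitely many points.

In this paper we show that, in the long run, observation noise takes the place of atomlessness. Suppose there are at least two states and two signals, and exclude a Lebesgue null set of transition and signal probabilities, which contains all models with a zero probability. Take any number of criteria and any costs. Let Ω be the convex set of long-run cost vectors available to randomized history-dependent policies. We prove that **every point $z$ of the relative interior of Ω is exactly the long-run average cost of one simple policy, from every initial distribution** (Theorem 2.2). The β-discounted cost of that policy differs from $z/(1-\beta)$ by an amount bounded uniformly in β and in the initial distribution. Neither the null set nor the restriction to the relative interior can be dropped. We also show that optimal policies in the sense of [7] exist and that, outside the null set, their normalized costs approach any prescribed minimal point of Ω as $\beta\to1$ (Theorem 2.3).

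The main tool is a bound, uniform over all policies, on the probability that the conditional distribution lies near a hyperplane (Theorem 2.1). It is a controlled counterpart, with a weaker modulus, of Guivarc'h's regularity theorem for independent random matrices [6]. It lets us alter a family of weighted-sum policies on rarely visited sets so that their long-run costs become continuous in the weight. Brouwer's theorem then gives the result.

**2. The model.** Let $\{1,\dots,N\}$, $S=\{1,\dots,M\}$ and $U=\{1,\dots,K\}$ be the sets of hidden states, signals and controls. Throughout, $N\ge2$ and $M\ge2$. Under the control $u$ the hidden state moves according to a stochastic matrix $P^u=(p^u_{ij})$. If the new state is $i$, the signal $s$ is emitted with probability $r^u_{is}$.

Put $R^u_s=\operatorname{diag}(r^u_{is})$ and $A^u_s=P^uR^u_s$, and let $\mathbf 1$ be the column vector of ones. Let $X$ be the set of probability row vectors $x=(x(1),\dots,x(N))$. If the hidden state has conditional distribution $x_t=x$ and $u_t=u$, then the signal $s$ has probability $\{s|x,u\}=xA^u_s\mathbf 1$ and leads to

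$$x_{t+1}=T(x|s,u)=\frac{xA^u_s}{\{s|x,u\}}.$$

We consider the set $\mathcal M$ of models in which all $p^u_{ij}$ and $r^u_{is}$ are positive. With coordinates $p^u_{ij}$ $(j<N)$ and $r^u_{is}$ $(s<M)$, it is an open subset of a cube $[0,1]^\nu$, and we give it Lebesgue measure.

A *general policy* π chooses $u_t$ as a function of the past signals and of an independent auxiliary random variable. A *stationary policy* is a map $\delta:X\to U$, and Δ is the set of all such maps. Once $x_0$ is given, δ is a particular general policy, and each sequence of signals determines a *δ-path* $x_0,x_1,\dots$.

Given $Q^u\in\mathbb R^{N\times p}$ and $0<\beta<1$, put

$$C^\beta_\pi(x)=E^\pi_x\sum_{t\ge0}\beta^t x_tQ^{u_t}.$$

We scale the costs so that every row of $Q^u$ has Euclidean norm at most 1. The set $\Omega_\beta(x)$ of these vectors, over all general policies, is convex.

**Definition 2.1** [7]. For fixed β, a policy $\delta_*\in\Delta$ is *optimal* if every $\delta\in\Delta$ with $C^\beta_\delta\le C^\beta_{\delta_*}$ on $X$ has $C^\beta_\delta=C^\beta_{\delta_*}$. Inequalities and minimal points in $\mathbb R^p$ refer to the componentwise order.

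**Definition 2.2.** A *form* is a column vector $h\in\mathbb R^N$ with $|h|_\infty=1$. A policy is *simple* if
$$\delta(x)=\chi(\operatorname{sgn}xh_1,\dots,\operatorname{sgn}xh_L)$$
for some forms $h_l$ and some $\chi:\{-,0,+\}^L\to U$. A family of simple policies is *continuous* if $L$ and χ are fixed and the forms depend continuously on the parameter.

**Definition 2.3.** A policy $\delta\in\Delta$ *attains* $z\in\mathbb R^p$ if

$$\sum_{t\ge0}\ \sup_{x\in X}\big|E^\delta_x\,x_tQ^{u_t}-z\big|<\infty. \tag{2.1}$$

In that case $z$ is the long-run average cost from every $x$, and the sum (2.1) bounds $|C^\beta_\delta(x)-z/(1-\beta)|$ for all β and $x$.

Fix a model in $\mathcal M$ and let $q=\min r^u_{is}$, so that $q\le\{s|x,u\}\le1-q$. There is $\kappa>0$ such that every $T(x|s,u)$ lies in $X_0=\{x\in X:\min_i x(i)\ge\kappa\}$. On the positive vectors of $X$ we use Hilbert's metric
$$d(x,y)=\log\max_{i,j}\frac{x(i)y(j)}{x(j)y(i)}.$$
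A matrix with positive entries is a strict contraction for $d$ [1]. Let $\theta\in(0,1)$ be a common contraction factor of the maps $T(\cdot|s,u)$. If $d(x,y)\le\rho$, then $x\ge e^{-\rho}y$, and hence

$$\{s|x,u\}\ge e^{-\rho}\{s|y,u\},\qquad |x-y|_1\le2\rho. \tag{2.2}$$

The open ball $B(y,\rho)$ is given by the linear inequalities $x(i)y(j)<e^\rho x(j)y(i)$, $i\ne j$. This remains true for $\rho=0$, when the ball is empty.

For $w\in\mathbb R^p$ let $V^\alpha_w(x)=\inf_\pi w\cdot C^\alpha_\pi(x)$, and put
$$J^\alpha_w(x,u)=w\cdot xQ^u+\alpha\sum_s\{s|x,u\}V^\alpha_w(T(x|s,u))-V^\alpha_w(x).$$
The cost of a general policy is linear in $x$. Thus $V^\alpha_w(x)$ is concave in each of $w$ and $x$, and is jointly continuous. The optimality equation [16] says that $\min_uJ^\alpha_w(x,u)=0$. Our first lemma uses a standard concavity argument; compare [12].

**Lemma 2.1.** *There is a nonempty compact convex set Ω such that the Hausdorff distance between $\Omega_\beta(x)$ and $\Omega/(1-\beta)$ is at most $2/\kappa$ for all β and $x$. Put $g(w)=\min_{z\in\Omega}w\cdot z$, and let $|w|\le1$ and $0<\alpha<1$. Then $0\le J^\alpha_w\le2+2/\kappa$. If δ attains $z$, then $z\in\Omega$ and*

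$$w\cdot z\le g(w)+\frac{2(1-\alpha)}\kappa+\limsup_{t\to\infty}E^\delta_xJ^\alpha_w(x_t,u_t). \tag{2.3}$$

*Proof.* Write $V=V^\alpha_w$ and $J=J^\alpha_w$, and let $a=V(y)$ be the minimum of $V$ on $X_0$. The optimality equation gives $V\ge-1+\alpha a\ge a-2$ on $X$. For any $x\in X$ we can write $y=\kappa x+(1-\kappa)x'$ with $x'\in X$. By concavity, $a\ge\kappa V(x)+(1-\kappa)(a-2)$. Hence $V$ has oscillation at most $2/\kappa$, and the bound on $J$ follows.

Under any policy,

$$E\,w\cdot x_tQ^{u_t}=EJ(x_t,u_t)+(1-\alpha)EV(x_{t+1})+EV(x_t)-EV(x_{t+1}). \tag{2.4}$$

Multiply by $(1-\beta)\beta^t$, sum over $t$ and minimize over policies. The $J$ term is nonnegative and vanishes for a suitable policy. Therefore
$$|(1-\beta)V^\beta_w(x)-(1-\alpha)V^\alpha_w(x')|\le\frac2\kappa(2-\alpha-\beta)\qquad(x,x'\in X).$$
So $(1-\alpha)V^\alpha_w$ tends to a constant $g(w)$ as $\alpha\to1$, and

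$$\Big|V^\beta_w(x)-\frac{g(w)}{1-\beta}\Big|\le\frac2\kappa. \tag{2.5}$$

The limit $g$ is concave and positively homogeneous. It is thus the lower support function of a nonempty compact convex set Ω, and (2.5) is the assertion about Hausdorff distance. Letting $\beta\to1$ shows that attained points lie in Ω. Averaging (2.4) over time and using (2.5) gives (2.3). ∎

**Probability of being near a hyperplane.** We first study one special model with a single control. We then pass to almost all models and to arbitrary policies.

**Definition 2.4.** Let $n\ge2k$. A set $W\subset S^n$ is *$k$-thin* if there are subsets $F$ and $F_\tau$ $(\tau\in S^{n-k})$ of $S^k$, each with fewer than $N$ elements, such that every word of $W$ either begins with a word of $F$ or has the form $\tau\tau'$ with $\tau'\in F_\tau$.

Suppose the first $k$ letters of a random word take each value with probability at most γ, and the same holds for the last $k$ letters conditionally on the preceding ones. Then

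$$\Pr(W)\le2N\gamma\quad\text{for every $k$-thin set }W. \tag{2.6}$$

**Lemma 2.2.** *There are an integer $b\ge2$ and a model with one control and positive probabilities with the following property. If $k\ge1$, $n=bk$ and $W\subset S^n$ is not $k$-thin, then the products $A_{s_1}\cdots A_{s_n}$, $s_1\cdots s_n\in W$, span $\mathbb R^{N\times N}$.*

*Proof.* Put $m=N-1$ and $v(a)=(a_1^m,a_1^{m-1}a_2,\dots,a_2^m)$ for $a\in\mathbb R^2$. For a $2\times2$ matrix $G$, define $\Phi(G)$ by $v(aG)=v(a)\Phi(G)$. The map Φ is multiplicative and homogeneous of degree $m$. It preserves the properties of being positive, diagonal or nonsingular. Take
$$G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad D_s=\begin{pmatrix}1&0\\0&3^{-s}\end{pmatrix},\qquad G_\sigma=D_{s_1}GD_{s_2}\cdots GD_{s_n},$$
where $\sigma=s_1\cdots s_n$.

Let $D=\sum_s\Phi(D_s)$. Let μ be the Perron root of $\Phi(G)D$, and let $Z$ be the diagonal matrix formed from a positive right eigenvector. Then $P=\mu^{-1}Z^{-1}\Phi(G)DZ$ and $R_s=D^{-1}\Phi(D_s)$ define a model with positive probabilities, and
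$$A_{s_1}\cdots A_{s_n}=\mu^{-n}Z^{-1}\Phi(G)\,\Phi(G_\sigma)\,Z.$$
It therefore suffices to show that $W$ is $k$-thin whenever a nonzero linear functional Λ vanishes at all $\Phi(G_\sigma)$, $\sigma\in W$.

Write
$$G_\sigma=a\begin{pmatrix}1&\eta\\ \xi&\xi\eta+\zeta\end{pmatrix}.$$
Here $a\ge1$ and $0<\zeta=a^{-2}\det G_\sigma\le3^{-n}$. With $\varphi_s(t)=3^{-s}(1+t)/(2+t)$ we have
$$\xi(\sigma)=\varphi_{s_1}\circ\cdots\circ\varphi_{s_{n-1}}(0),\qquad \eta(\sigma)=\varphi_{s_n}\circ\cdots\circ\varphi_{s_2}(0).$$
Put $\lambda=3^{-M-2}$. The maps $\varphi_s$ send $[0,1]$ into subintervals at mutual distance at least λ, and $\lambda\le\varphi_s'\le1/3$. Consequently:

- words that differ within the first $k$ letters have values of ξ at least $\lambda^k$ apart;
- words that differ within the last $k$ letters have values of η at least $\lambda^k$ apart;
- words with the same first $n-k$ letters have values of ξ at most $3^{k-n}$ apart.

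When $\zeta=0$, the entries of $\Phi(G_\sigma/a)$ become $\binom mi\xi^i\eta^j$, $0\le i,j\le m$. Put $f(\xi,\eta)=\sum\Lambda_{ij}\binom mi\xi^i\eta^j$. Scale Λ so that $\|f\|=1$, where $\|\cdot\|$ is the largest modulus of a coefficient. Then $f(\xi(\sigma),\eta(\sigma))=O(3^{-n})$ on $W$, with a constant depending only on $N$.

By Lagrange interpolation, a polynomial φ in one variable of degree at most $m$ satisfies

$$\|\phi\|\le c_1\lambda^{-km}\max_i|\phi(t_i)| \tag{2.7}$$

whenever $t_1,\dots,t_N\in[0,1]$ are at least $\lambda^k$ apart. Here $c_1$ depends only on $N$.

Let $F$ consist of the first $k$ letters of those words σ for which $\|f(\xi(\sigma),\cdot)\|<\lambda^{km}/c_1$. One coefficient of $f(\xi,\cdot)$ is a polynomial in ξ of norm 1. Applying (2.7) to it gives $|F|<N$.

Suppose $N$ distinct words of $W$ have the same first $n-k$ letters and do not begin with a word of $F$. Let σ be one of them. The polynomial $f(\xi(\sigma),\cdot)$ has modulus at most $c_23^{k-n}$ at their $N$ values of η, where $c_2$ depends only on $N$. By (2.7),
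$$\lambda^{km}/c_1\le c_1c_2\lambda^{-km}3^{-(b-1)k}.$$
If $b$ is large enough, this is false for every $k\ge1$. Hence $W$ is $k$-thin. ∎

The Borel–Cantelli argument in the next proof is of the kind used for words in generic rotations in [8].

**Lemma 2.3.** *There are a set $\mathcal M_0\subset\mathcal M$ of full measure and a constant $c_3>0$ with the following properties. For each model in $\mathcal M_0$, all $A^u_s$ are nonsingular, and there is $k_0$ such that*
$$W=\{\sigma\in S^{bk}:\ |x_{bk}h|\le\exp(-c_3k^2)\}$$
*is $k$-thin for every $k\ge k_0$, every $x_0\in X$, every form $h$ and every nonrandomized general policy.*

*Proof.* Let $f$ be a nonzero polynomial in ν variables with integer coefficients and degree at most $m$, and let $0<\varepsilon<1$. Then $|f|\ge\varepsilon^{m\nu}$ on $[0,1]^\nu$ outside a set of measure $2m\nu\varepsilon$. This follows by induction on ν: apply the inductive hypothesis to the leading coefficient in the last variable, and exclude the values of that variable within ε of a root.

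Let $n=bk$. Take any $N^2$ products, each of $n$ matrices $A^u_s$, and form the determinant whose rows list their entries. It is an integer polynomial of degree at most $2nN^2$ in the coordinates of the model. There are at most $(KM)^{nN^2}$ such determinants.

Apply the preceding estimate with $\varepsilon=(2KM)^{-nN^2}$. The total exceptional measure is summable in $k$. Thus, for almost every model and all large $k$, each of these determinants that is not the zero polynomial has modulus at least $\exp(-c_4k^2)$, where $c_4$ depends only on $N,M,K$. Let $\mathcal M_0$ consist of these models, with those having a singular $P^u$ removed.

Suppose $W$ is not $k$-thin. For each signal word σ the policy determines the controls, and so determines a product $A_\sigma$ of $n$ matrices. Consider the model in which *every* control has the matrices of Lemma 2.2. In that model the choice of controls is irrelevant, so some $N^2$ words of $W$ give linearly independent products. The determinant of the corresponding $A_\sigma$ is therefore not the zero polynomial.

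In the given model, $|x_0A_\sigma h|\le|x_nh|\le\exp(-c_3k^2)$ for $\sigma\in W$. The entries of $A_\sigma$ lie in $[0,1]$, and one of the numbers $x_0(i)h(j)$ has modulus at least $1/N$. Cramer's rule gives
$$N^{-1}\exp(-c_4k^2)\le(N^2)!\,\exp(-c_3k^2).$$
With $c_3=c_4+1$ this is false for large $k$. ∎

**Theorem 2.1.** *For each model in $\mathcal M_0$ there is $c>0$ such that, for every general policy π, every $x\in X$, every form $h$, every $t\ge0$ and every $0<\varepsilon<1$,*
$$\Pr\nolimits^\pi_x(|x_th|\le\varepsilon)\le c\big(e^{-t/c}+\psi(\varepsilon)\big),\qquad \psi(\varepsilon)=\exp\Big(-\frac1c\sqrt{\log(1/\varepsilon)}\Big).$$

*Proof.* Let $k$ be the integer part of the smaller of $t/b$ and $\sqrt{\log(1/\varepsilon)/c_3}$. Condition on the auxiliary random variable and on the signals received up to time $t-bk$. If $k\ge k_0$, then Lemma 2.3 and (2.6) bound the conditional probability by $2N(1-q)^k$. The case $k<k_0$ is absorbed in the constant. ∎

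We shall use two properties of ψ. As $\varepsilon\to0$,

$$\psi(\varepsilon)\log(1/\varepsilon)\to0,\qquad \sum_{j\ge0}\psi(\varepsilon\theta^j)\to0. \tag{2.8}$$

**Convergence under a simple policy.** In the next three lemmas the model belongs to $\mathcal M_0$. A simple policy is discontinuous, so paths from nearby points may separate. We single out the paths along which this does not happen.

**Definition 2.5.** Let δ be simple, with forms $h_1,\dots,h_L$. A δ-path $y_0,y_1,\dots$ in $X_0$ is *ρ-safe* if $|y_jh_l|>3\rho\theta^j$ for all $j$ and $l$.

Suppose these inequalities hold for $j\le n$, and $d(x_0,y_0)<\rho$. By (2.2) and induction, the δ-path from $x_0$ with the same signals satisfies $d(x_j,y_j)<\rho\theta^j$ and $\delta(x_j)=\delta(y_j)$ for $j\le n$.

**Lemma 2.4.** *For each $L$ there are $t_0\ge1$ and $\rho_0\in(0,1/3)$ with the following property. Start anywhere, use any policy before time $t_0$, and from then on use a simple policy with at most $L$ forms. Then $x_{t_0},x_{t_0+1},\dots$ is $\rho_0$-safe with probability at least $1/2$.*

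*Proof.* By Theorem 2.1, the probability of failure is at most
$$Lc\sum_{j\ge0}\big(e^{-(t_0+j)/c}+\psi(3\rho_0\theta^j)\big).$$
By (2.8) this is at most $1/2$ for large $t_0$ and small $\rho_0$. ∎

Write $T_s=T(\cdot|s,1)$, and let $x^*\in X_0$ be the fixed point of $T_1$. For $0<\rho<1/2$, let ℓ be the least positive integer with $\theta^\ell\operatorname{diam}X_0<(1-\theta)\rho$. Thus $\ell=O(\log(1/\rho))$. For $y\in X_0$ and $0\le\rho'\le\rho$ put
$$B^*=B(x^*,\rho),\qquad \Gamma(y,\rho')=\bigcup_{0\le j<\ell}B(T_1^jy,\rho').$$
The map $T_1$ sends each ball of $\Gamma(y,\rho')$ into the next, the last into $B^*$, and $B^*$ into itself. Hence:

(2.9) If $\delta=1$ on $B^*\cup\Gamma(y,\rho')$, then from any point of this set the δ-path with signals $1,1,\dots$ uses only the control 1, and lies in $B^*$ from time ℓ on.

The next proof ends with a coupling argument in the tradition of Doeblin and Fortet [2].

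**Lemma 2.5.** *Let δ be simple and equal to 1 on $B^*\cup\Gamma(T_2x^*,\rho)$. Suppose that from every $x\in X$ some δ-path enters $B^*$, within a number of steps bounded independently of $x$. Then δ attains a point of Ω.*

*Proof.* Take $t_0,\rho_0$ from Lemma 2.4 for δ. We first find a point $y$ whose path is safe with probability at least $1/2$ and which can be approached from everywhere.

Consider the signal blocks $11\cdots1$ and $21\cdots1$, each of length $\ell+1$. By (2.9), a δ-path that starts in $B^*$ and follows either block uses only the control 1 and ends in $B^*$. Let $k$ be a large multiple of $\ell+1$. Form a word of length $bk$ by choosing these blocks independently with equal probabilities, and let $y$ be the point to which it takes $x^*$. By Lemma 2.3 and (2.6), for each nonzero column vector $h$,
$$\Pr(yh=0)\le2N\,2^{-k/(\ell+1)}.$$

Apply this to the finitely many nonzero vectors $Ah_l$, where $A$ is a product of fewer than $t_0$ matrices $A^u_s$, the empty product included. For large $k$ we obtain a word $\sigma_*$ whose endpoint $y$ has $yAh_l\ne0$ for all of them. Together with Lemma 2.4, this gives $\rho_1\in(0,\rho_0]$ such that the δ-path from $y$ is $\rho_1$-safe with probability at least $1/2$.

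From any $x$, a δ-path can enter $B^*$, then approach $x^*$ by repeating the signal 1, and then follow $\sigma_*$. So there is $n\ge1$, independent of $x$, such that some δ-path from $x$ has $x_n\in B(y,\rho_1)$. This path has probability at least $\gamma=q^n$.

Fix one component of the cost, and let $f_t(x)$ be its expected value at time $t$ from $x$. The intervals $I_t=[\inf f_t,\sup f_t]$ are nested. Let $\omega_t$ be their lengths. It suffices to prove $\sum\omega_t<\infty$.

For a word $\sigma=s_0\cdots s_{j-1}$, let $y_0=y,\dots,y_j$ be the corresponding δ-path. Put
$$\mu(\sigma)=\prod_{i<j}e^{-\rho_1\theta^i}\{s_i|y_i,\delta(y_i)\}$$
if $|y_ih_l|>3\rho_1\theta^i$ for all $i\le j$ and all $l$, and put $\mu(\sigma)=0$ otherwise. Let $\mu_j$ be the sum of $\mu(\sigma)$ over the words of length $j$. Then $\mu_0=1$, and $\mu_j$ decreases to a limit $\mu_\infty\ge\frac12e^{-\rho_1/(1-\theta)}$.

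Let $x\in B(y,\rho_1)$, and let $x_\sigma$ be the endpoint of its δ-path along σ. By (2.2),
$$\mu(\sigma s)\le\mu(\sigma)\{s|x_\sigma,\delta(x_\sigma)\}.$$
Expanding $f_t$ one step at a time, and setting aside the excess probability at each step, we get
$$f_t(x)=\sum_{|\sigma|=t}\mu(\sigma)f_0(x_\sigma)+\sum_{j=1}^t(\mu_{j-1}-\mu_j)a_j(x),\qquad a_j(x)\in I_{t-j}.$$
If $\mu(\sigma)>0$, the control $\delta(x_\sigma)$ is the same for all $x\in B(y,\rho_1)$. Thus the first sum varies by at most $4\theta^t$ on this ball. Since the ball is reached at time $n$ with probability at least γ from every point,
$$\omega_{t+n}\le(1-\gamma)\omega_t+\gamma\Big(4\theta^t+\sum_{j=1}^t(\mu_{j-1}-\mu_j)\omega_{t-j}\Big).$$
Summing over $t$, we see that every partial sum Σ of the $\omega_t$ satisfies
$$\Sigma\le n\omega_0+\frac4{1-\theta}+(1-\gamma\mu_\infty)\Sigma.$$
So the partial sums are bounded. The attained point lies in Ω by Lemma 2.1. ∎

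**Lemma 2.6.** *Let a simple policy δ attain $z$, and let $\varepsilon>0$. Perturb the model and the forms of δ by a sufficiently small amount, keeping χ fixed. Then the expectation $E'$ for the perturbed model and policy satisfies $\sup_x|E'_x\,x_tQ^{u_t}-z|\le\varepsilon$ for all large $t$.*

*Proof.* Choose $m$ with $\sup_x|E^\delta_x\,x_mQ^{u_m}-z|\le\varepsilon/3$. By Theorem 2.1 there are $n$ and $\eta>0$ such that, under every policy in the original model, the event
$$\mathcal E=\{|x_jh_l|\le\eta\text{ for some }l\text{ and some }n\le j\le n+m\}$$
has probability at most $\varepsilon/6$.

Fix $x$. Let π be the general policy which, after each signal word, uses the control that the perturbed policy would use in the perturbed model. Run π in the original model. For small perturbations the following hold uniformly in $x$. Each number $x_jh_l$, $j\le n+m$, differs from its perturbed counterpart by at most η. The two expected costs at time $n+m$ differ by at most $\varepsilon/3$.

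Outside $\mathcal E$, the policy π therefore chooses $\delta(x_j)$ for $n\le j\le n+m$. Its expected cost at time $n+m$ is thus within $\varepsilon/3$ of that obtained by switching to δ at time $n$. The latter is within $\varepsilon/3$ of $z$. This proves the bound at time $n+m$, and the Markov property extends it to later times. ∎

In particular, if every member of a continuous family attains a point, that point depends continuously on the parameter.

**Attainable cost vectors.** We come to the main result. Its first step joins policies by moving a threshold, a device also used in [4].

**Theorem 2.2.** *Let $N,M\ge2$, and let the model belong to the full-measure set $\mathcal M_0$. For every $p$ and all costs $Q^u\in\mathbb R^{N\times p}$, each point $z$ of the relative interior of Ω is attained by a simple policy δ. In particular,*
$$\sup_{0<\beta<1}\ \sup_{x\in X}\Big|C^\beta_\delta(x)-\frac z{1-\beta}\Big|<\infty.$$

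*Proof.* If $\Omega=\{z\}$, apply Lemma 2.5 to the constant policy 1. Otherwise let $H$ be the linear span of $\Omega-z$, and let $H_1$ be its closed unit ball. Choose $\eta>0$ and then $\alpha<1$ so that

$$g(w)\le w\cdot z-4\eta\quad(w\in H,\ |w|=1),\qquad \frac{2(1-\alpha)}\kappa\le\eta. \tag{2.10}$$

*Step 1. A continuous family of weighted-sum policies.* Fix $w\in H_1$. Divide $X$ by a fine grid, and on each cell use a control that minimizes $J^\alpha_w$ at one point of the cell. This gives a simple policy δ with $J^\alpha_w(x,\delta(x))\le\eta/2$ on $X$. For all nearby weights the same policy satisfies this inequality with η in place of $\eta/2$.

Take a finite cover of $H_1$ by such neighbourhoods, with policies $\delta^1,\dots,\delta^m$ and a subordinate continuous partition of unity $\lambda_1,\dots,\lambda_m$. Define
$$\delta_w(x)=\delta^j(x)\quad\text{if}\quad\sum_{i<j}\lambda_i(w)\le\frac{x(1)}2<\sum_{i\le j}\lambda_i(w).$$
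Since $N\ge2$, the linear function $x(1)/2-a\,x\mathbf 1$ is nonzero for every $a$. So this is a continuous family, with forms $h_1(w),\dots,h_L(w)$, say. Moreover,

$$J^\alpha_w(x,\delta_w(x))\le\eta\qquad(x\in X,\ w\in H_1). \tag{2.11}$$

Take $t_0,\rho_0$ from Lemma 2.4 for this $L$. Let $n_0$ bound the size of any subset of $X_0$ whose points are at least $\rho_0$ apart. By (2.8) we can now fix ρ, and with it ℓ, so that

$$\Big(2+\frac2\kappa\Big)(2+5^pn_0)\,\ell\,c\,\psi(2\rho)\le\eta. \tag{2.12}$$

Finally choose $k$ with $\rho_0\theta^k\le\rho$.

*Step 2. Modification on small balls.* For $v\in H_1$, let $Z_v$ be the set of starting points of $\rho_0$-safe $\delta_v$-paths. Select a maximal subset of $Z_v$ whose points are at least $\rho_0$ apart, and fix one such path from each selected point. Let $Y_v$ be the set of positions of these paths at time $k$. Then $|Y_v|\le n_0$.

Choose $\varepsilon>0$ such that $|w-v|\le\varepsilon$ implies $|h_l(w)-h_l(v)|_\infty\le\rho_0\theta^k$ for all $l$. Let $\mathcal V$ be a maximal ε-separated subset of $H_1$. For $v\in\mathcal V$, let $\phi_v:H_1\to[0,1]$ be continuous, equal to 1 when $|w-v|\le\varepsilon$, and equal to 0 when $|w-v|\ge2\varepsilon$. Comparing volumes shows that at most $5^p$ of these functions are nonzero at any $w$. Put
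$$D_w=B^*\cup\Gamma(T_2x^*,\rho)\cup\bigcup_{v\in\mathcal V}\ \bigcup_{y\in Y_v}\Gamma\big(y,\rho\,\phi_v(w)\big).$$

Let $\hat\delta_w$ equal 1 on $D_w$ and $\delta_w$ elsewhere. The linear inequalities defining the balls vary continuously with their radii, so $\hat\delta_w$ is again a continuous family of simple policies. Each $D_w$ is a union of at most $(2+5^pn_0)\ell$ nonempty balls of radius at most ρ.

*Step 3. Every $\hat\delta_w$ attains a point.* Fix $w$ and $x$, and take $v\in\mathcal V$ with $|w-v|\le\varepsilon$. Apply Lemma 2.4 with $\delta_w$ before time $t_0$ and $\delta_v$ afterwards. It shows that some $\delta_w$-path from $x$ has $x_{t_0}\in Z_v$. By maximality, $d(x_{t_0},y_0)<\rho_0$ for one of the paths $y_0,y_1,\dots$ fixed in Step 2.

Continue the $\delta_w$-path with the signals of that path. If $j\le k$ and $d(x_{t_0+j},y_j)<\rho_0\theta^j$, then
$$|x_{t_0+j}h_l(w)-y_jh_l(v)|\le\rho_0\theta^k+2\rho_0\theta^j<|y_jh_l(v)|.$$
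Hence $\delta_w(x_{t_0+j})=\delta_v(y_j)$, and the distance contracts again. By induction $x_{t_0+k}\in B(y_k,\rho)$, and this ball lies in $D_w$ because $\phi_v(w)=1$.

The $\hat\delta_w$-path with the same signals agrees with this path until it first enters $D_w$. From there it can reach $B^*$ within ℓ steps, by (2.9). Lemma 2.5 shows that $\hat\delta_w$ attains a point $z(w)\in\Omega$. By Lemma 2.6, $z(w)$ is continuous on $H_1$.

*Step 4. Choice of the weight.* A ball $B(y,\rho)$ is contained in $\{x:|xh|\le2\rho\}$ for any form $h$ with $yh=0$. So Theorem 2.1 gives, under $\hat\delta_w$,
$$\limsup_{t\to\infty}\Pr(x_t\in D_w)\le(2+5^pn_0)\,\ell\,c\,\psi(2\rho).$$
Combining this with (2.3) and (2.10)–(2.12), we obtain
$$w\cdot z(w)\le g(w)+3\eta<w\cdot z\qquad(w\in H,\ |w|=1).$$

Suppose $z(w)\ne z$ for all $w\in H_1$. By Brouwer's theorem the map $w\mapsto(z(w)-z)/|z(w)-z|$ of $H_1$ into itself has a fixed point. There $|w|=1$ and $w\cdot(z(w)-z)>0$, a contradiction. Hence some $\hat\delta_w$ attains $z$. ∎

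*Remark.* Some null set must be excluded. If each $P^u$ has identical rows, then $x_t$, $t\ge1$, ranges over a fixed finite set, and stationary policies attain only finitely many points. Yet Ω is a nondegenerate segment if $K=p=2$ and the two criteria count the uses of the two controls.

The restriction to the relative interior is also necessary, even on an open set of models.

**Example 2.1.** Let $N=K=p=2$. Suppose $T(x|s,u)$ gives the state $u$ probability greater than $2/3$, for all $x,s,u$. These models form a nonempty open subset of $\mathcal M$. Put
$$a(i,u)=1_{\{i\ne u\}}-(1-p^u_{iu}).$$
Before scaling, let row $i$ of $Q^u$ be $\big(a(i,u)+1_{\{u=1\}},\ a(i,u)+1_{\{u=2\}}\big)$.

If $i_t$ is the hidden state, then $Ea(i_t,u_t)=\Pr(i_t\ne u_t)-\Pr(i_{t+1}\ne u_t)$. For $t\ge1$,
$$\Pr(i_t\ne u_t)-\Pr(i_t\ne u_{t-1})=E\big[1_{\{u_t\ne u_{t-1}\}}(2x_t(u_{t-1})-1)\big].$$
Therefore, under every policy,

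$$\sum_{t=0}^nEa(i_t,u_t)\ge-1+\frac13\sum_{t=1}^n\Pr(u_t\ne u_{t-1}). \tag{2.13}$$

For a constant policy the left side is bounded. Thus Ω contains $(1,0)$ and $(0,1)$ and lies in $\{z_1+z_2\ge1\}$, so $(\frac12,\frac12)$ is a minimal point of Ω.

Suppose $\delta\in\Delta$ attained this point. Then $\Pr_x(u_t=1)\to\frac12$ uniformly in $x$. For some $n$, from every $x$, the control would change within $n$ steps with probability at least $1/3$. By (2.13) the long-run average of $a$ would then be positive, whereas it must be zero. So no stationary policy attains $(\frac12,\frac12)$.

An approximate form of Theorem 2.2 holds on an open set of models and includes the boundary of Ω.

**Corollary 2.1.** *Fix the costs and $\varepsilon>0$. There is an open subset of $\mathcal M$ of full measure on which, for every $z\in\Omega$, some simple policy with rational forms satisfies $\sup_x|E^\delta_x\,x_tQ^{u_t}-z|<\varepsilon$ for all large $t$.*

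*Proof.* The constant κ can be kept fixed near a given model. For fixed β, the value $V^\beta_w(x)$ is continuous in the model, uniformly for $|w|\le1$. By (2.5), Ω is therefore continuous in the model. For a model in $\mathcal M_0$, take a finite $\varepsilon/4$-net of Ω in its relative interior. Theorem 2.2 and Lemma 2.6, applied to the points of this net, prove the assertion in a neighbourhood of that model. Take the union of these neighbourhoods. ∎

**Optimal policies.** We return to Definition 2.1. One optimal policy can be obtained in the familiar way, by minimizing a sum of the criteria with positive weights. The next theorem gives an optimal policy below any given one, and shows that optimal policies reach all minimal points of Ω in the limit.

**Theorem 2.3.** *(i) For every model in $\mathcal M$, every β and every $\delta\in\Delta$, there is an optimal $\delta_*\in\Delta$ with $C^\beta_{\delta_*}\le C^\beta_\delta$ on $X$.*

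*(ii) Let the model belong to $\mathcal M_0$, let $z$ be a minimal point of Ω, and let $\varepsilon>0$. There are a simple policy δ and $\beta_0<1$ such that, for all $\beta\in[\beta_0,1)$, all $x\in X$ and all general policies π,*
$$C^\beta_\pi(x)\le C^\beta_\delta(x)\quad\Longrightarrow\quad|(1-\beta)C^\beta_\pi(x)-z|\le\varepsilon.$$
*In particular, this bound holds on all of $X$ for δ itself and for the optimal policy $\delta_*$ of (i).*

*Proof.* (i) The space $\Delta=U^X$ is compact in the product topology. For fixed $x$, the function $\delta\mapsto C^\beta_\delta(x)$ is continuous, being a uniform limit of functions of finitely many values of δ. So each set $\{\delta':C^\beta_{\delta'}\le C^\beta_\delta\}$ is closed and nonempty. By compactness, every chain of cost functions is bounded below by a cost function. Zorn's lemma gives the assertion.

(ii) Since Ω is compact and $z$ is minimal, there is $\eta>0$ with the following property: if $z'$ is within η of Ω and $z'_i\le z_i+\eta$ for all $i$, then $|z'-z|\le\varepsilon$. By Theorem 2.2, some simple δ attains a point within $\eta/2$ of $z$. For β near 1 we have $|(1-\beta)C^\beta_\delta-z|\le\eta$ on $X$ and $2(1-\beta)/\kappa\le\eta$. By Lemma 2.1, the property applies to $z'=(1-\beta)C^\beta_\pi(x)$. ∎

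*Remark.* As in [7], members of Δ need not be measurable, and we make no measurability claim for $\delta_*$. We have not used the sequential compactness of Δ asserted in [7, Lemma 2.2]. It fails for $K\ge2$, as one sees by letting $\delta_n(x)$ be one plus the $n$-th binary digit of $x(1)$.

**Final remarks.** Often the control affects only the transitions, or only the signals. The proof of Lemma 2.3 applies unchanged to the family with $R^u_s$ independent of $u$, and to the family with $P^u$ independent of $u$, because both contain the model of Lemma 2.2. So Theorems 2.1–2.3 also hold for almost every model of either family.

For a simple policy, $E^\delta_x\,x_tQ^{u_t}$ is piecewise linear in $x$, with finitely many pieces. With rational data the inequality in Corollary 2.1 can thus be checked exactly for a given $t$, and it then holds at all later times. On the open set of that corollary, a search through simple policies and times therefore terminates, and each step involves finitely many vectors. We have no useful bound on its running time or on the number of cells.

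Our results do not give exact convexity at a fixed discount factor, which can fail when β is small because the first control dominates the cost. They also do not cover models with a single signal or with prescribed zero probabilities. It would be of interest to describe the exceptional models explicitly.
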